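# How many dilating cones are needed in set optimization with the set criterion?

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask how many dilating cones are needed to obtain all the weak Henig proper solutions of a convex set optimization problem. The final space is a Banach space ordered by a closed convex cone with a base. If the cone has a compact base, a sequence of Henig dilating cones suffices. Otherwise, every infinite-dimensional Banach decision space carries a convex problem that needs at least $\mathfrak d$ cones, where $\mathfrak d$ is the dominating number. This bound is exact when the final space is separable. In particular, we answer for Banach spaces an open question of Huerga, Jiménez and Novo. For convex problems with finitely many variables, a weakly compact base is enough. Finally, for the second-order cone of a separable Hilbert space and infinitely many variables, the set of proper solutions of a convex problem can be non-Borel, and the universal measurability of all such sets is independent of ZFC.

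**Keywords** Set optimization · Set criterion of solution · Henig proper efficiency · Dilating cone · Compact base

**Mathematics Subject Classification** 90C29 · 49J53 · 46B20 · 03E15

## 1 Introduction

An efficient point is proper in the sense of Henig [8] if it remains efficient after the ordering cone $K$ is enlarged. This idea has two versions. In the first, any convex cone containing $K\setminus\{0\}$ in its interior is allowed. In the second, only the cones $K_\eta$ generated by the $\eta$-neighbourhoods of a base are used (see [2,17]). The second version is easier to handle, since it reduces proper efficiency to a sequence of weak efficiency problems. Approximating families of cones are also used in [7], and existence and density theorems for the first version can be found in [6].

Huerga, Jiménez and Novo [10] extended both versions to set optimization with the set criterion of Kuroiwa [15]. Further results for polyhedral cones in finite dimensions appear in [11]. The scalarization and the multiplier rule of [10] concern the second version. The strict and strict weak solutions of the two versions agree under the condition

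$$\text{every dilating cone of }K\text{ contains some }K_\eta \tag{C}$$

[10, Proposition 3.3]. Condition (C) holds for a compact base (see [14, Proposition 2.4.6]), and [10, Remark 3.3(iii)] asks when it holds in infinite-dimensional spaces.

Even if (C) fails, some other sequence of cones might produce all the proper solutions, at least for convex problems. This leads to a question that, as far as we know, has not been raised: *how many dilating cones does a convex set optimization problem need?* Vector optimization suggests a small answer. There, a proper solution of a convex problem minimizes one strictly positive functional, so the cones $K_\eta$ suffice whenever the base is weakly compact.

With the set criterion the answer is different. For a closed convex cone with a base in a Banach space we prove the following.

- Condition (C) holds if and only if $K$ has a norm compact base (Theorem 3.1).
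- If $K$ has no compact base, every infinite-dimensional Banach space carries a convex problem that needs at least $\mathfrak d\ge\aleph_1$ cones. If the final space is separable, no problem with compact values needs more (Theorem 4.2).
- For a closed bounded base, the cones $K_\eta$ suffice for all convex problems on $\mathbb R^n$ if and only if the base is weakly compact (Theorem 4.3).
- For the second-order cone of a separable Hilbert space, the proper solutions of convex problems on $\ell_2$ form $\mathbf\Sigma^1_2$ sets, and this bound is optimal (Theorem 5.1).

The main tool is a construction that turns a Euclidean location problem into a convex set optimization problem. We combine it with the classical fact that the efficient locations form the closed convex hull of the demand points (see [3]).

Section 2 fixes the notation. Section 3 deals with families of dilating cones, and Section 4 with convex problems. In Section 5 we study the complexity of the solution set, and Section 6 contains the conclusions.

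## 2 Preliminaries and basic results

Let $X$ and $Y$ be real Banach spaces and $\mathbb N:=\{1,2,\dots\}$. Let $K\subset Y$ be a closed convex cone with a base $\Theta$, that is, a nonempty convex set with $K=\operatorname{cone}\Theta$ and $\delta:=d(0,\Theta)>0$. We fix $e\in K\setminus\{0\}$. The positive polar of a cone $P$ is $P^+$, and $K^{s+}$ is the nonempty set of functionals in $Y^*$ that are positive on $K\setminus\{0\}$.

The *dilating cones* are the members of

$$\mathcal H_K:=\{P\subset Y:\ P\text{ is a pointed convex cone and }K\setminus\{0\}\subset\operatorname{int}P\}.$$

For $0<\eta<\delta$, the Henig dilating cone $K_\eta:=\operatorname{cone}\{y:d(y,\Theta)\le\eta\}$ is a closed member of $\mathcal H_K$. Moreover, $K_{\eta'}\setminus\{0\}\subset\operatorname{int}K_\eta$ if $\eta'<\eta$, and

$$\bigcup_{0<\eta<\delta}K_\eta^+\setminus\{0\}=K^\Delta(\Theta):=\{y^*\in Y^*:\inf\nolimits_\Theta y^*>0\} \tag{1}$$

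(see [10, Remark 2.2, Lemmas 2.1 and 2.2]). A family $\mathcal F\subset\mathcal H_K$ is *cofinal* if every dilating cone contains a member of $\mathcal F$. Thus (C) says that the cones $K_\eta$ are cofinal.

If $L\subset Y^*$ is nonempty and bounded, and $\inf_{g\in L}g(y)>0$ for all $y\in K\setminus\{0\}$, we put

$$D(L):=\{0\}\cup\{y:\inf\nolimits_{g\in L}g(y)>0\}.$$

The infimum is a continuous superlinear function of $y$, so $D(L)\in\mathcal H_K$. Also, $L\subset D(L)^+$. This applies to every nonempty weak* compact set $L\subset K^{s+}$.

### 2.1 Solutions with the set criterion

We write $A\le_P^lB$ if $B\subset A+P$, and $A\ll_P^lB$ if $B\subset A+\operatorname{int}P$. All maps $F:X\rightrightarrows Y$ have nonempty compact values, and we set

$$\varphi(x,y^*):=\min\{y^*(y):y\in F(x)\}.$$

Given $\emptyset\ne S\subset X$, a point $x_0\in S$ belongs to $\mathrm{wMin}_l(F,S,P)$ if $x\in S$ and $F(x)\ll^l_PF(x_0)$ imply $F(x_0)\ll^l_PF(x)$. Following [10], the sets of weak Henig proper solutions are

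$$\mathrm{wHe}_l(F,S,K):=\bigcup_{P\in\mathcal H_K}\mathrm{wMin}_l(F,S,P),\qquad \mathrm{wHe}_l(F,S,\Theta):=\bigcup_{0<\eta<\delta}\mathrm{wMin}_l(F,S,K_\eta).$$

A point $x_0\in S$ is a *strict* Henig proper solution if, for some $P\in\mathcal H_K$, the conditions $x\in S$ and $F(x)\le_P^lF(x_0)$ imply $F(x)+K=F(x_0)+K$.

**Definition 2.1** (i) We denote by $\nu(F,S)$ the least cardinality of a family $\mathcal F\subset\mathcal H_K$ such that $\mathrm{wHe}_l(F,S,K)=\bigcup_{P\in\mathcal F}\mathrm{wMin}_l(F,S,P)$.

(ii) We call $(F,S)$ a *convex problem on $X$* if $S$ is convex, $F$ is continuous for the Hausdorff distance, and $F$ is $K$-convex, that is,

$$\lambda F(x)+(1-\lambda)F(x')\subset F(\lambda x+(1-\lambda)x')+K\qquad(x,x'\in X,\ 0\le\lambda\le1).$$

For $P\in\mathcal H_K$, let $T(P):=\{y^*\in P^+:y^*(e)=1\}$. The next facts are standard.

**Lemma 2.1** *Let $P\in\mathcal H_K$.*

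*(i) $T(P)$ is a nonempty weak\* compact subset of $K^{s+}$ that generates $P^+$. A vector $y$ is in $\operatorname{cl}P$ (resp., $\operatorname{int}P$) if and only if $y^*(y)\ge0$ (resp., $>0$) for all $y^*\in T(P)$.*

*(ii) If $F(x)\le^l_PF(x_0)$, then $\varphi(x,\cdot)\le\varphi(x_0,\cdot)$ on $T(P)$. If $F(x)\ll^l_PF(x_0)$, then $\varphi(x,\cdot)<\varphi(x_0,\cdot)$ on $T(P)$. The converse of the last implication holds if $F$ is $K$-convex.*

*(iii) A point $x_0\in S$ is in $\mathrm{wMin}_l(F,S,P)$ if and only if no $x\in S$ satisfies $F(x)\ll_P^lF(x_0)$. Hence $\mathrm{wMin}_l(F,S,P)$ decreases as $P$ increases.*

*Proof* Nonzero members of $P^+$ are positive on $\operatorname{int}P$, and $T(P)$ is bounded because $e\in\operatorname{int}P$. So (i) follows from the Alaoglu and separation theorems. The direct implications in (ii) are clear. For the converse, suppose that $b\in F(x_0)$ lies outside the open convex set $F(x)+\operatorname{int}P$. Separation gives $y^*\in T(P)$ with $\varphi(x_0,y^*)\le y^*(b)\le\varphi(x,y^*)$. Finally, (ii) shows that $F(x)\ll^l_PF(x_0)$ and $F(x_0)\ll^l_PF(x)$ cannot both hold, which gives (iii). ∎

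### 2.2 Some facts from set theory

The *dominating number* $\mathfrak d$ is the least cardinality of a set $\mathcal D\subset\mathbb N^{\mathbb N}$ such that every $\alpha\in\mathbb N^{\mathbb N}$ is bounded pointwise by a member of $\mathcal D$. One has $\aleph_1\le\mathfrak d\le2^{\aleph_0}$, and both $\mathfrak d=\aleph_1$ and $\mathfrak d>\aleph_1$ are consistent with ZFC [1]. Clearly, $\mathbb N^{\mathbb N}$ is a union of $\mathfrak d$ compact sets.

In Polish spaces, a set is *analytic* if it is a projection of a Borel set, *coanalytic* if its complement is analytic, and $\mathbf\Sigma^1_2$ if it is a projection of a coanalytic set. A *tree* is a nonempty set of finite sequences in $\mathbb N$ that is closed under initial segments. It is *well-founded* if it has no infinite branch. We use two facts from [13].

**(S1)** A coanalytic set is a union of $\aleph_1$ Borel sets, and a nonempty Borel set is a continuous image of $\mathbb N^{\mathbb N}$. Hence a coanalytic set is a union of at most $\mathfrak d$ compact sets.

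**(S2)** If $E\subset2^{\mathbb N}$ is $\mathbf\Sigma^1_2$, there are trees $\tau(\xi)$, $\xi\in2^{\mathbb N}\times2^{\mathbb N}$, with the following properties. For every finite sequence $u$, the set $\{\xi:u\in\tau(\xi)\}$ is clopen. Moreover, $a\in E$ if and only if $\tau(a,b)$ is well-founded for some $b$.

## 3 Cofinal families of dilating cones

We first express the lack of a compact base in terms of supporting functionals.

**Lemma 3.1** *If $K$ has no compact base, there are a bounded sequence $(h_n)$ in $K^+$ and unit vectors $y_n\in K$ such that*

$$h_n(y_n)=0\quad\forall n,\qquad\liminf_n h_n(y)>0\quad\forall y\in K\setminus\{0\}.$$

*Proof* Let $m(g):=\inf\{g(y):y\in K,\ \|y\|=1\}$. We first find a bounded sequence $(g_n)$ in $K^+$ with $m(g_n)=0$ and $\liminf_ng_n>0$ on $K\setminus\{0\}$. Take $f\in K^{s+}$. The base $C:=\{y\in K:f(y)=1\}$ is closed and not compact. There are three cases.

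(a) *$C$ is unbounded.* Then $m(f)=0$, and we take $g_n:=f$.

(b) *$C$ is bounded but not weakly compact.* By James' theorem [5], some $u\in Y^*$ does not attain its infimum $c$ on $C$. Then $g:=u-cf$ belongs to $K^{s+}$ and $\inf_Cg=0$. Since $d(0,C)>0$, we get $m(g)=0$, and we take $g_n:=g$.

(c) *$C$ is weakly compact.* By the Eberlein–Šmulian theorem, there are $\varepsilon>0$ and points $c_n\in C$ converging weakly to some $c_0\in C$ with $\|c_n-c_0\|\ge\varepsilon$. Choose norm-one $u_n\in Y^*$ with $u_n(c_0-c_n)\ge\varepsilon$. The closed span of $C$ is weakly compactly generated, so its dual ball is weak* sequentially compact (Amir–Lindenstrauss, see [5]). After passing to a subsequence, there is $u\in Y^*$ such that $v_n:=u_n-u$ tends to $0$ pointwise on $C$. Now

$$a_n:=\min\nolimits_Cv_n\le v_n(c_n)\le v_n(c_0)+u(c_0-c_n)-\varepsilon,$$

so $\limsup_na_n\le-\varepsilon$. The bounded sequence $g_n:=v_n-a_nf$ satisfies $\min_Cg_n=0$ and $\liminf_ng_n\ge\varepsilon$ on $C$.

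In all three cases, choose unit vectors $w_n\in K$ with $g_n(w_n)\le(2n)^{-2}$. Then $-g_n$ is a $(2n)^{-2}$-subgradient at $w_n$ of the indicator function of $K$. By the Brøndsted–Rockafellar theorem [16], there are $y_n\in K$ and a subgradient $-h_n$ of this function at $y_n$ with

$$\|y_n-w_n\|\le\frac1{2n},\qquad\|h_n-g_n\|\le\frac1{2n}.$$

Thus $h_n\in K^+$, $h_n(y_n)=0$ and $y_n\ne0$. It remains to normalize $y_n$. ∎

**Lemma 3.2** *If $K$ has no compact base, there is a separable closed subspace $Y_0\subset Y$ with the following property. If $\mathcal F\subset\mathcal H_K$ and for every $D\in\mathcal H_K$ there is $P\in\mathcal F$ with $P\cap Y_0\subset\operatorname{cl}D$, then $|\mathcal F|\ge\mathfrak d$.*

*Proof* Take $h_n,y_n$ from Lemma 3.1. After dropping finitely many terms, $h_n(e)>0$ for all $n$. Let $Y_0$ be the closed span of $e$ and the $y_n$, and fix $f\in K^{s+}$ of norm one. For $\alpha\in\mathbb N^{\mathbb N}$, put

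$$L_\alpha:=\{h_n+f/\alpha(n):n\in\mathbb N\}.$$

At each $y\in K\setminus\{0\}$, the values of these functionals are positive and have a positive lower limit. Hence $D(L_\alpha)\in\mathcal H_K$.

For $P\in\mathcal F$, choose $r_n>0$ with $y_n-r_ne\in P$, and set $\alpha_P(n):=\lceil1/(r_nh_n(e))\rceil$. If $P\cap Y_0\subset\operatorname{cl}D(L_\alpha)$, then

$$0\le\Big(h_n+\frac f{\alpha(n)}\Big)(y_n-r_ne)\le\frac1{\alpha(n)}-r_nh_n(e)\qquad\forall n,$$

so $\alpha\le\alpha_P$. Therefore every $\alpha$ is bounded by a member of $\{\alpha_P:P\in\mathcal F\}$. ∎

When $Y$ is separable, let $W$ be the set $\{g\in K^+:\|g\|\le1\}$ with the weak* topology. It is compact and metrizable, and so is the space $\mathcal K(W)$ of its nonempty compact subsets. The family

$$\mathcal L:=\{L\in\mathcal K(W):L\subset K^{s+}\} \tag{2}$$

is coanalytic. Indeed, its complement is the projection of the closed subset of $\mathcal K(W)\times(K\setminus\{0\})$ defined by $\min_{g\in L}g(y)=0$.

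**Theorem 3.1** *(i) If $K$ has a compact base, then (C) holds for every base $\Theta$.*

*(ii) If $K$ has no compact base, every cofinal family has cardinality at least $\mathfrak d$. In particular, (C) fails for every base.*

*(iii) If $Y$ is separable, there is a cofinal family of cardinality at most $\mathfrak d$.*

*Proof* (i) This is the known implication. The set of unit vectors of $K$ is compact. So, given $P\in\mathcal H_K$, there is $r\in(0,1)$ such that $P$ contains the ball of centre $y$ and radius $r\|y\|$ for every $y\in K\setminus\{0\}$. Hence $K_\eta\subset P$ for $\eta<r\delta$.

(ii) The bound follows from Lemma 3.2. If (C) held, the sequence $(K_{\delta/k})_{k\ge2}$ would be cofinal.

(iii) We use the fact that the compact subsets of a coanalytic set have a cofinal family of size at most $\mathfrak d$. It is due to van Engelen [4], and we include the short argument. By (S1), $\mathcal L$ is a union of at most $\mathfrak d$ nonempty compact families $\mathcal L_i$. Each $L_i:=\bigcup\mathcal L_i$ is a weak* compact subset of $K^{s+}$. Given $P\in\mathcal H_K$, a positive multiple of $T(P)$ belongs to $\mathcal L$, and so it is contained in some $L_i$. By Lemma 2.1(i), $D(L_i)\subset P$. ∎

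**Example 3.1** Let $Y:=\mathbb R\times\ell_2$ and let $K:=\{(\lambda,y):\|y\|\le\lambda\}$ be the second-order cone. It has the weakly compact base $\Theta:=\{(1,y):\|y\|\le1\}$. The dilating cone

$$P:=\{0\}\cup\Big\{(\lambda,y):\lambda>\Big(\sum\nolimits_n\tfrac n{n+1}y_n^2\Big)^{1/2}\Big\}$$

contains no $K_\eta$. Indeed, if $e_n$ is the $n$th unit vector, then $(1,(1+\eta)e_n)\in K_\eta\setminus P$ for large $n$. By Theorem 3.1, the least size of a cofinal family is exactly $\mathfrak d$.

## 4 Henig proper solutions of convex problems

Theorem 3.1 alone says nothing about convex problems, which might be unable to distinguish between the cones involved. In this section we determine when they can.

### 4.1 A class of convex problems

Let $\omega(p):=(1+\|p\|^2)^{1/2}$ for $p\in\ell_2$. Then

$$\omega''(p)(h,h)=\frac{\|h\|^2}{\omega(p)}-\frac{\langle p,h\rangle^2}{\omega(p)^3}\ge\frac{\|h\|^2}{\omega(p)^3}. \tag{3}$$

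We call a $C^2$ function $\beta:\ell_2\to\mathbb R$ *admissible* if $\beta$ and $\omega^3\|\beta''\|$ are bounded. Admissible functions form a linear space. The *bump* of the open ball of centre $p_0$ and radius $r$ is the admissible function $(\max\{0,r^2-\|p-p_0\|^2\})^3$. It is positive exactly on that ball.

Given a compact linear operator $J:\ell_2\to Y$ and $P\in\mathcal H_K$, we put

$$M(P):=J^*(T(P))\subset\ell_2.$$

This set is norm compact, because $J^*$ is weak*-to-norm continuous on bounded sets. Note also that every separable closed subspace of $Y$ is the closure of the range of such an operator.

**Proposition 4.1** *Let $I=\mathbb N$ and $\dim X=\infty$, or $I=\{1\}$ and $X\ne\{0\}$. Let $J:\ell_2\to Y$ be a compact linear operator and let $\beta_k$, $k\in I$, be admissible. Then there are numbers $c_k>0$, a bounded linear operator $R:X\to\ell_2(I)$ and a convex problem $(F,X)$ with the following properties.*

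*(i) The set $Q:=\{z:|z_k|\le c_k\|\beta_k\|_\infty\ \forall k\}$ is compact in $\ell_2(I)$, the map $\gamma:=(c_k\beta_k)_k:\ell_2\to Q$ is continuous, and there is a continuous map $s:Q\to X$ with $Rs(z)=z$.*

*(ii) For every $P\in\mathcal H_K$,*

$$\mathrm{wMin}_l(F,X,P)=R^{-1}(\Gamma(P)),\qquad\text{where }\ \Gamma(P):=\operatorname{cl}\operatorname{conv}\gamma(M(P)).$$

*(iii) If $Rx_0\in\Gamma(P)$ and $F(x)\le^l_PF(x_0)$, then $F(x)=F(x_0)$. Hence every point of $\mathrm{wHe}_l(F,X,K)$ is a strict Henig proper solution.*

*Proof* Take a biorthogonal system $(b_k,u_k)_{k\in I}$ in $X\times X^*$ with $\|u_k\|\le2^{-k}$. Let $a_k>0$ bound both $|\beta_k|$ and $\omega^3\|\beta_k''\|$, and choose $c_k>0$ with $c_ka_k(1+\|b_k\|)\le2^{-k}$. Put $Rx:=(u_k(x))_k$ and $s(z):=\sum_kz_kb_k$. This series converges uniformly on $Q$, and (i) follows. Moreover, $\|\gamma(p)\|\le1$ for all $p$.

*Definition of $F$.* For $z\in\ell_2(I)$, consider the continuous function

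$$\sigma_z(p):=\omega(p)+2\langle z,\gamma(p)\rangle-\|z\|^2,\qquad p\in\ell_2.$$

If $z\in Q$, then $2\sum_k|z_k|c_ka_k\le2\sum_k4^{-k}<1$, so $\sigma_z$ is convex by (3). For arbitrary $z$, let

$$\rho(z,v):=\sigma_z^*(v)=\sup_p\{\langle p,v\rangle-\sigma_z(p)\},\qquad t(z):=\|z\|^2+2\|z\|.$$

The function $\rho$ is jointly convex and lower semicontinuous, being a supremum of continuous convex functions of $(z,v)$. It equals $+\infty$ if $\|v\|>1$. For $\|v\|\le1$ we have

$$-1-2\|z\|\le\rho(z,v)\le t(z),\qquad|\rho(z,v)-\rho(z',v)|\le(\|z\|+\|z'\|+2)\|z-z'\|. \tag{4}$$

Define

$$\Phi(z):=\{\lambda e-Jv:\ \|v\|\le1,\ \rho(z,v)\le\lambda\le t(z)\},\qquad F(x):=\Phi(Rx).$$

The pairs $(\lambda,v)$ in this formula form a nonempty weakly compact convex set, so $\Phi(z)$ is nonempty, compact and convex. By (4), the endpoints of the interval for $\lambda$ depend continuously on $z$, uniformly in $v$. Hence $\Phi$ is Hausdorff continuous. Finally,

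$$\Phi(z)+\mathbb R_+e=\{\lambda e-Jv:\lambda\ge\rho(z,v)\},$$

so the convexity of $\rho$ shows that $\Phi$ is $K$-convex. Thus $(F,X)$ is a convex problem.

*Scalarization.* Let $y^*(e)=1$, $p:=J^*y^*$ and $z:=Rx$. Then

$$\varphi(x,y^*)=\min_v\{\rho(z,v)-\langle p,v\rangle\}=-\sigma_z^{**}(p)\ge-\sigma_z(p),$$

that is,

$$\varphi(x,y^*)\ge\|z-\gamma(p)\|^2-\|\gamma(p)\|^2-\omega(p). \tag{5}$$

By the Fenchel–Moreau theorem, equality holds in (5) when $z\in Q$.

*Solutions.* Let $z_0:=Rx_0\in\Gamma(P)\subset Q$, and suppose that $F(x)\le^l_PF(x_0)$. Put $z:=Rx$. By Lemma 2.1(ii) and (5),

$$\|z-w\|^2-\|z_0-w\|^2\le0\qquad\forall w\in\gamma(M(P)).$$

The left side is affine and continuous in $w$, so the inequality holds on $\Gamma(P)$. Taking $w=z_0$ gives $z=z_0$, and so $F(x)=F(x_0)$. In particular, $x_0\in\mathrm{wMin}_l(F,X,P)$.

Conversely, let $z_0:=Rx_0\notin\Gamma(P)$, and let $z$ be its metric projection onto $\Gamma(P)$. Then $\|z-w\|<\|z_0-w\|$ for all $w\in\Gamma(P)$. By (5), with equality at $z$, we have $\varphi(s(z),\cdot)<\varphi(x_0,\cdot)$ on $T(P)$. Lemma 2.1 gives $x_0\notin\mathrm{wMin}_l(F,X,P)$. This proves (ii) and (iii). ∎

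### 4.2 Infinite-dimensional decision spaces

The next result shows that, on a separable subspace, a single convex problem detects every dilating cone.

**Theorem 4.1** *Let $\dim X=\infty$ and let $Y_0\subset Y$ be a separable closed subspace. There is a convex problem $(F,X)$ such that, for every $D\in\mathcal H_K$, some strict Henig proper solution $x_D\in\mathrm{wMin}_l(F,X,D)$ satisfies*

$$P\in\mathcal H_K,\quad x_D\in\mathrm{wMin}_l(F,X,P)\quad\Longrightarrow\quad P\cap Y_0\subset\operatorname{cl}D.$$

*Proof* Choose $J$ with $\operatorname{cl}J(\ell_2)=Y_0$. Let $(U_k)$ be a sequence of open balls that is a base for the topology of $\ell_2$. Apply Proposition 4.1 to their bumps $\beta_k$. Given $D$, take a dense sequence $(p_j)$ in $M(D)$ and put

$$z_D:=\sum_j2^{-j}\gamma(p_j)\in\Gamma(D),\qquad x_D:=s(z_D).$$

Then $x_D\in\mathrm{wMin}_l(F,X,D)$, and $x_D$ is a strict Henig proper solution.

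Suppose that $z_D\in\Gamma(P)$. If $U_k$ meets $M(D)$, the $k$th coordinate of $z_D$ is positive. So $\beta_k$ does not vanish identically on $M(P)$, that is, $U_k$ meets $M(P)$. Since $M(P)$ is closed, it follows that $M(D)\subset M(P)$. Hence each $y^*\in T(D)$ agrees on $Y_0$ with a member of $T(P)$, and so is nonnegative on $P\cap Y_0$. By Lemma 2.1(i), $P\cap Y_0\subset\operatorname{cl}D$. ∎

We can now answer the question in the title.

**Theorem 4.2** *Let $\dim X=\infty$. The following statements are equivalent:*

*(a) $K$ has a compact base.*

*(b) Condition (C) holds.*

*(c) $\mathrm{wHe}_l(F,S,K)=\mathrm{wHe}_l(F,S,\Theta)$ for every convex problem $(F,S)$ on $X$.*

*(d) $\nu(F,S)\le\aleph_0$ for every convex problem $(F,S)$ on $X$.*

*If they fail, there is a convex problem $(F,X)$, independent of $\Theta$, with $\nu(F,X)\ge\mathfrak d$. If $Y$ is separable, then $\nu(F,S)\le\mathfrak d$ for every compact-valued $F$ and every $S$, convex or not.*

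*Proof* Theorem 3.1(i) gives (a)⇒(b). By Lemma 2.1(iii), every cofinal family produces all of $\mathrm{wHe}_l(F,S,K)$. This gives (b)⇒(c) and, by Theorem 3.1(iii), the last assertion. For (c)⇒(d), use the cones $K_{\delta/k}$, $k\ge2$.

Suppose that (a) fails. Take $Y_0$ from Lemma 3.2 and $F$ from Theorem 4.1. Let $\mathcal F$ be a family that produces all of $\mathrm{wHe}_l(F,X,K)$. For each $D\in\mathcal H_K$ there is $P\in\mathcal F$ with $x_D\in\mathrm{wMin}_l(F,X,P)$, and then $P\cap Y_0\subset\operatorname{cl}D$. By Lemma 3.2, $|\mathcal F|\ge\mathfrak d$. In particular, (d) fails. ∎

**Remark 4.1** The solutions that a small family misses are not merely weak ones. They are strict Henig proper solutions, and hence $\le^l_K$-minimal by [10, Proposition 3.1]. Moreover, the problem has no constraints and its values are compact and convex.

### 4.3 Finite-dimensional decision spaces

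With finitely many variables the threshold changes. The sufficiency below rests on the same reduction to finitely many functionals as the multiplier rules in [9,10]. The necessity follows from Proposition 4.1.

**Theorem 4.3** *Let $n\ge1$. The equality $\mathrm{wHe}_l(F,S,K)=\mathrm{wHe}_l(F,S,\Theta)$ holds for every convex problem on $\mathbb R^n$ if and only if $K^{s+}=K^\Delta(\Theta)$. If $\Theta$ is closed and bounded, this happens if and only if $\Theta$ is weakly compact.*

*Proof* Suppose that $K^{s+}=K^\Delta(\Theta)$, and let $x_0\in\mathrm{wMin}_l(F,S,P)$. For $y^*\in T(P)$, the function $\varphi(\cdot,y^*)$ is finite and convex. For each $x$, the function $\varphi(x,\cdot)$ is weak* continuous on $T(P)$, because $F(x)$ is compact. By Lemma 2.1, $x_0$ minimizes over $S$ the convex function

$$\psi(x):=\max_{y^*\in T(P)}\{\varphi(x,y^*)-\varphi(x_0,y^*)\}.$$

Hence $\partial\psi(x_0)$ meets the negative of the normal cone to $S$ at $x_0$.

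All indices are active at $x_0$. By the Ioffe–Tikhomirov theorem [16, Theorem 2.4.18], $\partial\psi(x_0)$ is the closed convex hull of $\bigcup_{y^*\in T(P)}\partial\varphi(\cdot,y^*)(x_0)$. This union is bounded, and it is closed by the compactness of $T(P)$ and the continuity just noted. So its convex hull is already closed.

Therefore $x_0$ minimizes over $S$ a convex combination of finitely many functions $\varphi(\cdot,y_i^*)$ with $y_i^*\in T(P)\subset K^{s+}$. By (1), all the $y_i^*$ belong to one set $T(K_\eta)$. By Lemma 2.1, $x_0\in\mathrm{wMin}_l(F,S,K_\eta)$.

Conversely, let $g\in K^{s+}\setminus K^\Delta(\Theta)$ with $g(e)=1$. Choose $\theta_j\in\Theta$ with $g(\theta_j)\to0$, and $J$ such that $\operatorname{cl}J(\ell_2)$ contains every $\theta_j$. Apply Proposition 4.1 with $I=\{1\}$ and

$$\beta_1(p):=\|p-J^*g\|^2\exp(-\|p\|^2).$$

As $M(P)$ is compact, $0\in\mathrm{wMin}_l(F,\mathbb R^n,P)$ if and only if $J^*g\in M(P)$. This holds for $P=D(\{g\})$. It fails for $P=K_\eta$, since by (1) no member of $T(K_\eta)$ agrees with $g$ at all the points $\theta_j$.

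The last assertion is a standard consequence of James' theorem. If $\Theta$ is weakly compact, every $g\in K^{s+}$ has a positive minimum on $\Theta$. Conversely, let $\Theta$ be closed and bounded, and take $f\in K^\Delta(\Theta)$. Then $C:=\{y\in K:f(y)=1\}$ is bounded, and $\Theta\subset[0,r]C$ for some $r$. If $\Theta$ is not weakly compact, neither is $C$. Case (b) in the proof of Lemma 3.1 then gives $g\in K^{s+}$ with $m(g)=0$. Since $\Theta$ is bounded, $\inf_\Theta g=0$. ∎

**Remark 4.2** If $F$ is single-valued, the sufficiency holds for every $X$, since one functional separates $F(S)+K$ from $F(x_0)-\operatorname{int}P$. Thus, for the cone of Example 3.1, the two Henig notions agree for convex vector problems and for convex set problems on $\mathbb R^n$. They differ for convex set problems on every infinite-dimensional Banach space.

## 5 Complexity of the set of Henig proper solutions

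The difference between the two notions is also reflected in the topological nature of the solution sets.

**Theorem 5.1** *(i) Let $X$ and $Y$ be separable, and let $(F,S)$ be a convex problem with $S$ closed. Then $\mathrm{wHe}_l(F,S,\Theta)$ is an $F_\sigma$ set and $\mathrm{wHe}_l(F,S,K)$ is a $\mathbf\Sigma^1_2$ set.*

*(ii) Let $K$ be the cone of Example 3.1 and $\dim X=\infty$. For every $\mathbf\Sigma^1_2$ set $E\subset2^{\mathbb N}$, there are a convex problem $(F,X)$ and a homeomorphic embedding $\iota:2^{\mathbb N}\to X$ such that*

$$E=\iota^{-1}\big(\mathrm{wHe}_l(F,X,K)\big).$$

*Proof* (i) For each $x$, the set $\{x_0:F(x_0)\subset F(x)+\operatorname{int}P\}$ is open, because $F$ is continuous with compact values. By Lemma 2.1(iii), $\mathrm{wMin}_l(F,S,P)$ is closed. Using the cones $K_{\delta/k}$, we obtain the first claim.

Let $\mathcal L$ be the coanalytic set in (2). A point $x_0\in S$ belongs to $\mathrm{wHe}_l(F,S,K)$ if and only if some $L\in\mathcal L$ satisfies

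$$\max_{g\in L}\{\varphi(x,g)-\varphi(x_0,g)\}\ge0\qquad\forall x\in S. \tag{6}$$

Indeed, by Lemma 2.1 we may take a multiple of $T(P)$ as $L$ in one direction, and $P=D(L)$ in the other. Since $\varphi$ is continuous on $X\times W$, condition (6) is closed in $(x_0,L)$. So $\mathrm{wHe}_l(F,S,K)$ is a projection of a coanalytic set.

(ii) Take $e=(1,0)$. The functionals with value $1$ at $e$ are the pairs $(1,q)$, $q\in\ell_2$, and $(1,q)\in K^{s+}$ if and only if $\|q\|<1$. Put $\Xi:=2^{\mathbb N}\times2^{\mathbb N}$, and take the trees $\tau(\xi)$ from (S2).

*Step 1: coding sequences by functionals.* Let $\Omega$ be the set of all finite and infinite sequences in $\mathbb N$, and let $|w|$ be the length of $w$. Identifying $w$ with the set of its finite initial segments makes $\Omega$ a compact metrizable space. For finite $u$, the set $[u]$ of the sequences that extend $u$ (including $u$) is clopen. If $w$ is infinite, the sets $[u]$ that contain $w$ form a neighbourhood base at $w$.

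Write $\ell_2$ as the orthogonal sum of $\mathbb R^2$ and a space with orthonormal basis $(e_u)$, indexed by the nonempty finite sequences. Choose a continuous injection $j:\Xi\to\mathbb R^2$ with $\|j(\xi)\|^2=1/2$. On $Z:=\Xi\times\Omega$ define

$$q(\xi,w):=j(\xi)+\sum_{u\ne\emptyset,\ w\in[u]}2^{-(|u|+1)/2}e_u.$$

This map is injective and weakly continuous, and $\|q(\xi,w)\|^2=1-2^{-|w|-1}$. So $(1,q(\xi,w))\in K^{s+}$ exactly when $w$ is finite.

Let $J:\ell_2\to Y$ be compact with dense range. Then $J^*$ is injective, and $\zeta\mapsto J^*(1,q(\zeta))$ is a homeomorphism of $Z$ onto a norm compact subset of $\ell_2$. We identify $Z$ with this subset. For a nonempty closed set $Z_0\subset Z$ we have

$$Z_0\subset M(P)\text{ for some }P\in\mathcal H_K\iff w\text{ is finite for all }(\xi,w)\in Z_0. \tag{7}$$

The direct implication holds because $J^*$ is injective and $T(P)\subset K^{s+}$. For the converse, take $P=D(\{(1,q(\zeta)):\zeta\in Z_0\})$.

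*Step 2: the problem.* Every locally constant function on $Z$ has an admissible extension to $\ell_2$. It is enough to check this for the indicator of a nonempty clopen set $A\subset Z$. Cover $A$ by finitely many open balls that miss $Z\setminus A$, and let $\beta$ be the sum of their bumps. Then take $\chi\circ\beta$, where $\chi$ is smooth, $\chi(0)=0$ and $\chi=1$ on $[\min_A\beta,\infty)$.

For a finite sequence $u=(u_1,\dots,u_l)$, put $\lambda_u:=2^{-(u_1+\dots+u_l)}$. Write the points of $Z$ as $(\xi,w)$ with $\xi=(\xi_1,\xi_2)$. Let $(\beta_k)$ enumerate three countable groups of functions:

1. the bumps of countably many open balls whose union is $\ell_2\setminus Z$;
2. admissible extensions of $\mathbf 1_V(\xi_1)$, for nonempty clopen $V\subset2^{\mathbb N}$;
3. admissible extensions of $\mathbf 1_U(\xi)\big(\mathbf 1_{[u]}(w)-\lambda_u\mathbf 1_{\tau(\xi)}(u)\big)$, for clopen $U\subset\Xi$ and finite $u$.

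Apply Proposition 4.1. For $a\in2^{\mathbb N}$, define $z(a)\in Q$ as follows. Its $k$th coordinate is $c_k\mathbf 1_V(a)$ if $\beta_k$ is the function of group 2 associated with $V$, and $0$ otherwise. The map $\iota(a):=s(z(a))$ is continuous and injective, hence an embedding.

Since $M(P)$ is compact, $\Gamma(P)$ is the set of integrals of $\gamma$ with respect to Borel probability measures on $M(P)$. Consequently, $\iota(a)\in\mathrm{wHe}_l(F,X,K)$ if and only if there are $P\in\mathcal H_K$ and a probability measure $\mu$ on $M(P)$ such that

$$\int\gamma\,d\mu=z(a). \tag{8}$$

*Step 3: points of $E$ give solutions.* Let $a\in E$, and choose $\xi=(a,b)$ with $\tau(\xi)$ well-founded. Draw an infinite sequence whose terms are independent and equal $n$ with probability $2^{-n}$. Let $w$ be its longest initial segment in $\tau(\xi)$, and let $\mu$ be the law of $(\xi,w)$. Then

$$\mu(\Xi\times[u])=\lambda_u\mathbf 1_{\tau(\xi)}(u)\qquad\text{for every finite }u,$$

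so (8) holds. The measure $\mu$ is concentrated on $\{\xi\}\times\tau(\xi)$. This set is closed in $Z$, because well-foundedness gives $\tau(\xi)=\Omega\setminus\bigcup_{u\notin\tau(\xi)}[u]$. By (7), it lies in some $M(P)$.

*Step 4: solutions give points of $E$.* Suppose that $\mu$ is a probability measure on $M(P)$ satisfying (8). Group 1 shows that $\mu(Z)=1$, and group 2 shows that $\xi_1=a$ almost surely. Take a point $\xi=(a,b)$ in the support of the marginal of $\mu$ on $\Xi$.

Assume that $\tau(\xi)$ has an infinite branch $w$, and let $u$ be a finite initial segment of $w$. If $U$ is a sufficiently small clopen neighbourhood of $\xi$, then $u\in\tau(\xi')$ for all $\xi'\in U$. Group 3 then gives

$$\mu(U\times[u])=\lambda_u\,\mu(U\times\Omega)>0.$$

Hence $(\xi,w)$ lies in the support of $\mu$, and so in $M(P)$. This contradicts (7). Therefore $\tau(a,b)$ is well-founded and $a\in E$. ∎

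**Corollary 5.1** *Let $K$ be the cone of Example 3.1. There is a convex problem $(F,\ell_2)$ for which $\mathrm{wHe}_l(F,\ell_2,K)$ is not a Borel set. If ZFC is consistent, it neither proves nor refutes that $\mathrm{wHe}_l(F,\ell_2,K)$ is universally measurable for every convex problem $(F,\ell_2)$.*

*Proof* For the first claim, apply Theorem 5.1(ii) to a non-Borel $\mathbf\Sigma^1_2$ set. Under Martin's axiom and $2^{\aleph_0}>\aleph_1$, all $\mathbf\Sigma^1_2$ sets are universally measurable. Under the axiom of constructibility, some $\mathbf\Sigma^1_2$ subset of $2^{\mathbb N}$ is not (see [12, Chapters 25 and 26]). Continuous preimages of universally measurable sets are universally measurable, so the second claim follows from the two parts of Theorem 5.1. ∎

## 6 Conclusions

For a closed convex cone with a base in a Banach space, the Henig dilating cones are cofinal exactly when the cone has a compact base. With the set criterion and an infinite-dimensional decision space, convexity does not relax this requirement, and no other sequence of cones can take their place. When the final space is separable and there is no compact base, the number of cones needed in the worst case is exactly $\mathfrak d$. For the second-order cone, the two Henig notions agree on convex vector problems, whereas on convex set problems one gives $F_\sigma$ solution sets and the other can give non-Borel ones.

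Two cases are not covered. For nonseparable final spaces we have proved only the lower bound $\mathfrak d$. Also, Lemma 3.1 uses completeness, so we have not characterized (C) in incomplete normed spaces.
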